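# Adaptive Multi-task Sparse Learning at the Exact Signal Threshold, with Any Number of Tasks and Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $K$ linear regressions on $p$ variables that share at most $s$ relevant variables. Chen, He, Lawrence and Carbonell gave an oracle theorem for the adaptive multi-task elastic-net with $K$ fixed, $p=O(n^\nu)$ for some $\nu<1$, and noise with more than two moments. We determine the signal strength at which the oracle property becomes attainable, including its leading constant, with no restriction on the growth of $K$. Above this threshold, a multi-task elastic-net with new adaptive weights has the oracle property and runs in expected polynomial time. The designs may be correlated, may differ across tasks, and may have $p\gg n$. The noise may be skewed and heteroscedastic, and it need only be independent, centered and uniformly square integrable. Below the threshold every procedure fails, even for Gaussian noise and orthogonal designs. We also show that the original weights can require a signal that is larger by a power of $n$.

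## 1 Introduction

In multi-task learning, several regression problems are solved together so that each benefits from the others. A common form of relatedness is a shared sparsity pattern: the vector $\boldsymbol\beta_j^*\in\mathbb R^K$ of the coefficients of variable $j$ vanishes for most $j$. A procedure has the *oracle property* if it finds the relevant variables with probability tending to one and estimates their coefficients with the limit law of least squares on the true model. The difficulty is governed by $\eta$, the smallest norm of a nonzero $\boldsymbol\beta_j^*$.

Extending [27], Chen et al. [9] proposed the adaptive multi-task elastic-net and gave an oracle theorem for it (Theorem 5.1 of [9]). They take $K$ fixed, $p=O(n^\nu)$ with $\nu<1$, and i.i.d. noise with a moment of order above two. They leave growing $K$ as an open problem.

Other work leaves two gaps. (1) For regression designs, the available signal conditions are far from optimal when $K$ is large. Lounici et al. [16, 17] select the true model under mutual coherence $O(1/s)$ when $n\eta^2\gtrsim\sigma^2(K+\log p)$, with further logarithmic factors if the noise has only finitely many moments. See also [21] for the $l_1/l_2$ penalty on Gaussian designs. In the Gaussian sequence model, studied in [13, 5], the correct order is only $\log p+\sqrt{K\log p}$ [5]. (2) Exact constants are known for one task with Gaussian noise, in the sequence model [6] and for independent Gaussian designs [24]. The results for nonconvex penalties on correlated designs [11, 15] and for heavy-tailed noise [19, 23] do not identify the constant.

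We address both gaps together. Let $\sigma^2v$ bound the variance of a least squares coefficient, so that $v=1/n$ for orthogonal designs. We give an explicit number $a_*=a_*(K,p,s)$ such that the minimax threshold for the oracle property is $\eta^2=\sigma^2va_*$. In the two extreme regimes,

$$
a_*\sim\begin{cases}2\big(\sqrt{\log p}+\sqrt{\log s}\big)^2,&K=o(\log p),\\[2pt] 2\sqrt K\big(\sqrt{\log p}+\sqrt{\log s}\big),&K/\log p\to\infty.\end{cases}\tag{1.1}
$$

The threshold is the same for Gaussian noise and for noise with no moment above the second. To our knowledge, no published procedure attains it on correlated designs with growing $K$, even for Gaussian noise.

Our construction uses several known ideas. Taking medians of debiased block estimates follows [19], and we combine it with iterative hard thresholding [3]. The decorrelating vectors are of the type used in [12]. Deleting the diagonal of a quadratic statistic follows [8], and greedy selection under small coherence follows [25]. Sharp sub-Gaussian constants for a scalar mean were obtained in [7, 10, 14], and our clipping rule is in the spirit of the estimators in [10] that work at many confidence levels at once. The added difficulty here is that $K$ can be arbitrarily large relative to $n$, so a bias that is negligible in one task can dominate the sum over tasks. Lemma 8.5 and Proposition 8.2 control the biases caused by clipping and by correlation accurately enough to keep the constant.

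Section 2 sets up the model and defines $a_*$. Sections 3 and 4 give the procedure and its computation. Section 5 states the main results, Section 6 gives two examples, and Section 7 concludes. The proofs of the theorems are in the Appendix.

## 2 Background

We observe

$$
y^{(k)}=X^{(k)}(\boldsymbol\beta^{(k)})^*+\boldsymbol\epsilon^{(k)},\qquad k=1,\dots,K,\tag{2.2}
$$

with deterministic $n\times p$ designs. In stacked form this is $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon$, where $\mathbf X$ is block diagonal. Put

$$
\mathcal A=\{j:\boldsymbol\beta_j^*\ne\mathbf 0\},\qquad \eta=\min_{j\in\mathcal A}\|\boldsymbol\beta_j^*\|_2,\qquad \Sigma_{\mathcal A}=\mathbf X_{\mathcal A}^T\mathbf X_{\mathcal A}.
$$

The weighted multi-task elastic-net is

$$
\widehat{\boldsymbol\beta}=\arg\min_{\boldsymbol\beta}\Big\{\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2+\lambda_1\sum_{j=1}^p\widehat w_j\|\boldsymbol\beta_j\|_2+\lambda_2\|\boldsymbol\beta\|_2^2\Big\},\tag{2.3}
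$$

where $\widehat w_j=\infty$ forces $\boldsymbol\beta_j=\mathbf 0$. In [9], $\widehat w_j$ is a negative power of the norm of group $j$ in an unweighted fit. That paper also multiplies the solution by $1+\lambda_2$, which we omit.

To define the threshold, let

$$
L=\log p,\qquad \Lambda=L+\sqrt{KL},\qquad \rho=L/\Lambda,\qquad \phi(\lambda)=-\lambda-\tfrac12\log(1-2\lambda).
$$

Then $K\rho^2\le L$ and $\min(1,\Lambda/K)\le4\rho$. If $Y+K$ is chi-square with $K$ degrees of freedom and noncentrality $a$, then

$$
\log\mathbb Ee^{\lambda Y}=K\phi(\lambda)+\frac{\lambda a}{1-2\lambda},\qquad \lambda<\tfrac12.\tag{2.4}
$$

Let $t_*$ be the positive root of $t-K\log(1+t/K)=2L$, and define

$$
a_*=\inf_{\lambda>0}F(\lambda),\qquad F(\lambda)=\frac{1+2\lambda}{\lambda}\big\{\log s+\lambda t_*+K\phi(-\lambda)\big\}.\tag{2.5}
$$

When $a=0$, the Chernoff bound on $\Pr(Y\ge t_*)$ equals $1/p$. The number $a_*$ is the noncentrality at which the Chernoff bound on $\Pr(Y\le t_*)$ falls to $1/s$. Minimizing (2.5) with $t_*\sim2L$ or $t_*\sim2\sqrt{KL}$ gives (1.1).

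## 3 Robust Adaptive Multi-task Sparse Learning

We keep the fit (2.3) and change the weights. Fix a slack $\kappa\in(0,1)$ and put $\bar v=(1+\kappa/8)v$ and $R=\lceil4L\rceil$. We omit the task index when only one task is involved.

The rows of each task are divided into $B+R$ blocks. Section 4 constructs $n\times p$ matrices $U_b$, with zero rows outside block $b$, such that

$$
G_b:=U_b^TX=I+E_b,\qquad \max_{j,l}|(E_b)_{jl}|\le\mu,\qquad \max_j\|U_b\mathbf e_j\|_2^2\le B\bar v.\tag{3.6}
$$

Let $\sigma^2$ bound the noise variances and put $\boldsymbol\theta=\boldsymbol\beta^*/(\sigma\sqrt{\bar v})$. Write $\boldsymbol\theta_j\in\mathbb R^K$ for its $j$-th group and $\theta\in\mathbb R^p$ for the part belonging to the current task. The block estimates are

$$
Z_b:=\frac{U_b^Ty}{\sigma\sqrt{\bar v}}=G_b\theta+B\zeta_b.\tag{3.7}
$$

The vectors $\zeta_b$ are independent and centered, and their coordinates have variance at most $1/B$.

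Set $\bar s=\min(p,\lfloor1/(8\mu)\rfloor)$, with $\bar s=p$ if $\mu=0$. Let $\mathcal H$ keep the $\bar s$ coordinates of largest absolute value and set the others to zero. The clipping levels are

$$
\tau_r=\frac{\delta}{\sqrt{\rho\min(r,R)}},\qquad r\ge1.
$$

---

**Algorithm 1** Robust Adaptive Multi-task Elastic-Net

**Input:** the data, $\sigma$, $v$, and parameters $\kappa,\delta,B,\mu,\lambda_1,\lambda_2$ and $\gamma>0$.

1. *Pilot.* In each task, start at $\check\theta=0$ and apply the update
$$
\check\theta\leftarrow\mathcal H\big(\check\theta+\operatorname{median}_{b>B}(Z_b-G_b\check\theta)\big)
$$
$\lceil\log_2(2+2\max_{b>B}\|Z_b\|_\infty)\rceil$ times. The median is coordinatewise.

2. *Clipping.* For each task and variable $j$, rank the residuals $(Z_b-G_b\check\theta)_j/B$, $b\le B$, by decreasing absolute value. Clip the residual of rank $r$ to $[-2\tau_r,2\tau_r]$. Let $\widetilde Z_{b,j}$ be $(G_b\check\theta)_j$ plus $B$ times the clipped residual.

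3. *Weights.* For $j\notin T$, define
$$
V_b=\widetilde Z_{b,j}-(G_b)_{jT}\big((G_b)_{TT}\big)^{-1}\widetilde Z_{b,T},\qquad Q_{j|T}=\frac1{B(B-1)}\sum_{k=1}^K\sum_{\substack{b,b'\le B\\ b\ne b'}}V_b^{(k)}V_{b'}^{(k)}.\tag{3.8}
$$
Start at $T=\emptyset$ with all weights infinite. While $|T|<\bar s$ and $\max_{j\notin T}Q_{j|T}\ge(1+\kappa/4)t_*$, take a maximizer $j$, set $\widehat w_j=(t_*/Q_{j|T})^{\gamma/2}$, and add $j$ to $T$.

4. *Fit.* Solve (2.3) on the original data.

**Output:** the final set $\widehat{\mathcal A}=T$ and the estimate $\widehat{\boldsymbol\beta}$.

---

The score $Q_{j|T}$ estimates $\|\boldsymbol\theta_j\|_2^2$. It omits the terms with $b=b'$, so the individual noise variances never have to be estimated.

Step 4 may fit a selected group as exactly zero. If the support of $\widehat{\boldsymbol\beta}$ is required to equal $\widehat{\mathcal A}$, such a group can be replaced by a sufficiently small nonzero vector without affecting any result below.

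## 4 Computation

The matrices in (3.6) depend only on the designs. There are two constructions, matching the two cases of assumption (A3) below. Put $B'=B+R$, and let $x$ bound the absolute entries of the designs.

---

**Algorithm 2** Block Matrices for One Task

1. Assign the rows independently and uniformly to $B'$ blocks.
2. In case (i), let $U_b^Ty$ be the least squares estimate from block $b$. In case (ii), let $u_j$ minimize $\|u\|_2$ subject to $\|X^Tu-\mathbf e_j\|_\infty\le\mu/3$, and set to zero its entries of absolute value above $3xv/\mu$. Column $j$ of $U_b$ is $B'$ times the restriction of this vector to block $b$.
3. Accept if the matrices are defined and satisfy (3.6). Otherwise return to Step 1.

---

By Lemma 8.2, the expected number of trials per task is $1+o(1)$. In (3.8), $(G_b)_{TT}$ is invertible because $|T|\mu\le1/8$. Apart from sorting and linear algebra, the procedure solves at most $Kp$ convex quadratic programs and the convex problem (2.3), for which FISTA [2] can be used as in [9]. The expected running time is therefore polynomial in the size of the input.

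## 5 Statistical Property

All quantities except $\kappa$ and $\delta$ may depend on $n$. **No assumption is made on $K$.** We assume the following.

**(A1)** For every task and every $T$ with $|T|\le m$, the matrix $X_T^TX_T$ is invertible and the diagonal entries of its inverse are at most $v$.

**(A2)** $p\to\infty$ and $|\mathcal A|\le s$, where $1\le s\le p$.

**(A3)** One of the following holds.

- (i) $m\ge p$ and $hL^2\to0$, where $h$ is the largest diagonal entry of $X(X^TX)^{-1}X^T$ over all tasks.
- (ii) $s^2x^2v\,(n/m+L^2)\to0$.

**(A4)** The errors $\epsilon_i^{(k)}$ are independent and centered, with variances at most $\sigma^2$. The variables $(\epsilon_i^{(k)}/\sigma)^2$ are uniformly integrable over $i$, $k$ and $n$.

If the smallest $m$-sparse eigenvalue of $X^TX/n$ is at least a constant $b_0>0$, then (A1) holds with $v=1/(nb_0)$. Suppose also that the entries are bounded. Then case (i) covers $p\log^2p=o(n)$ with any $s$, and in particular the range $p=O(n^\nu)$ of [9]. Case (ii) asks for $m\gg s^2$ and $n\gg s^2\log^2p$, and so allows $p\gg n$. Neither case assumes incoherence or an upper eigenvalue bound. Every fixed centered noise law with finite variance satisfies (A4).

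The tuning parameters are chosen as follows.

**(B1)** $B/L\to\infty$ and $B\le L^2$. In case (i), $\mu=0$ and $hBL\to0$. In case (ii), $s\mu\to0$ and $x^2v(n/m+BL)=o(\mu^2)$.

**(B2)** $\lambda_1,\lambda_2\ge0$ and $\lambda_1\sqrt s+\lambda_2\|\boldsymbol\beta^*\|_2=o\big(\sigma\sqrt{\lambda_{\min}(\Sigma_{\mathcal A})}\big)$.

Under (A3), condition (B1) can always be met by letting $B/L$ grow slowly.

**THEOREM 5.1.** *For every $\kappa\in(0,1)$ there is $\delta_0>0$, depending only on $\kappa$, with the following property. Fix $\delta\in(0,\delta_0]$, assume (A1)–(A4) and (B1)–(B2), and suppose that*

$$
\eta^2\ge(1+\kappa)\,\sigma^2v\,a_*.\tag{5.9}
$$

*Then the output of Algorithm 1 satisfies:*

1. $\Pr(\widehat{\mathcal A}=\mathcal A)\to1$.

2. $\big\|(\mathbf I+\lambda_2\Sigma_{\mathcal A}^{-1})\Sigma_{\mathcal A}^{1/2}(\widehat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta^*_{\mathcal A})-\Sigma_{\mathcal A}^{-1/2}\mathbf X_{\mathcal A}^T\boldsymbol\epsilon\big\|_2=o_P(\sigma)$. *If all noise variances equal $\sigma^2$, then for every sequence of unit vectors $\boldsymbol\alpha$,*
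$$
\sigma^{-1}\boldsymbol\alpha^T(\mathbf I+\lambda_2\Sigma_{\mathcal A}^{-1})\Sigma_{\mathcal A}^{1/2}(\widehat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta^*_{\mathcal A})\to_dN(0,1).
$$

The next theorem shows that the constant in (5.9) cannot be lowered.

**THEOREM 5.2.** *Fix $\kappa\in(0,1)$. Let $p\to\infty$ and $1\le s\le p/2$, let $K$ be arbitrary, and let the errors be i.i.d. $N(0,\sigma^2)$. Suppose that $\|X_j^{(k)}\|_2^2=n$ for all $j,k$, and that $\max_{k,\,j\ne l}|\langle X_j^{(k)},X_l^{(k)}\rangle|=o(n)$. Then*

$$
\liminf_{n\to\infty}\ \inf_{\widehat{\mathcal A}}\ \sup_{\boldsymbol\beta^*}\ \Pr(\widehat{\mathcal A}\ne\mathcal A)\ge\frac14,
$$

*where the infimum is over all selectors and the supremum is over $|\mathcal A|\le s$ and $\eta^2\ge(1-\kappa)\sigma^2a_*/n$.*

**REMARK 1.** Both theorems apply, with $v=(1+o(1))/n$, to orthogonal designs with $hL^2\to0$. They also apply when the tasks share a typical random sign matrix with $s^2L^2=o(n)$, including $p\gg n$. Indeed, for $s^2\ll m\ll n/L$ such a matrix has vanishing restricted isometry constant of order $m$ [1]. Thus $\sigma^2va_*$ is the exact minimax threshold over the designs in either case of (A3). We do not claim that it is the threshold for each individual correlated design.

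**REMARK 2.** When $K\gg\log p$, the required value of $\eta^2$ is smaller than that in [16, 17] by a factor of order at least $\sqrt{K/\log p}$. Taking $\lambda_2=0$ gives the same result for an adaptive multi-task lasso. The procedure does not use $\eta$ or the noise law, but it does use the bound $\sigma$.

## 6 Examples

Both examples use the one-way layout. Here $n=pd$, the rows form $p$ cells of size $d$, and $X_j$ is $\sqrt p$ times the indicator of cell $j$. Thus $X^TX=nI$, $v=1/n$ and $h=1/d$.

**6.1 The Original Weights.** The following setting satisfies the eigenvalue, dimension, leverage and moment conditions of [9].

**PROPOSITION 6.1.** *Let $K$ be fixed and $|\mathcal A|=1$. Let the errors be i.i.d. and symmetric with $\Pr(|\epsilon|>t)=t^{-q}$ for $t\ge1$, where $q>2$. Let $p\asymp n^\nu$ with $1-2/q<\nu<1$. If $n\eta^2=o(n^{\nu+2/q-1})$, then with probability tending to one no tuning of the estimator of [9] selects $\mathcal A$.*

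*Proof.* Put $z_j=(\langle X_j,y^{(k)}\rangle/\sqrt n)_{k\le K}$. Both fits in [9] are group soft thresholding rules here, and $\widehat w_j$ is a nonincreasing function of $\|z_j\|_2$. So the estimator can be correct only if the relevant variable has the largest $\|z_j\|_2$. For that variable, $\|z_j\|_2\le\sqrt n\,\eta+O_P(1)$.

Choose $t=o(n^{1/q})$ with $t^2/d\gg1+n\eta^2$. By symmetry, the sum of the errors in a cell exceeds $t$ in absolute value with probability at least $\frac12\Pr(\max_{i\le d}|\epsilon_i|>t)\gg1/p$. The cells are independent, so with probability tending to one some irrelevant variable has $\|z_j\|_2>t/\sqrt d$. ∎

In the same setting, Theorem 5.1 needs only $\liminf n\eta^2/(\sigma^2\log p)>2$.

**6.2 The Leverage Condition.** The assumptions of [9] give only $h\to0$, but some rate is needed to reach (5.9). Take $K=s=1$ and Laplace errors of variance one. The likelihood ratio of $\boldsymbol\beta^*=\eta\mathbf e_j$ against $\boldsymbol\beta^*=\mathbf 0$ is at most $\exp\sqrt{2dn\eta^2}$. If this is at most $p/2$, then

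$$
\frac1p\sum_j{\Pr}_j(\widehat{\mathcal A}=\{j\})\le\frac12\sum_j{\Pr}_0(\widehat{\mathcal A}=\{j\})\le\frac12.
$$

Consistent selection therefore requires $n\eta^2>\frac h2\log^2(p/2)$, and (5.9) is insufficient when $hL\to\infty$. So (A3)(i) is within one logarithm of a necessary condition.

## 7 Conclusion

We have located the minimax signal threshold for the oracle property for every growth rate of the number of tasks. Heavy tails and unequal variances do not raise it, and an adaptive multi-task elastic-net attains it.

Two limitations remain. The exact constant requires an accurate bound $\sigma$. Also, for $p>n$ we need $n\gg s^2\log^2p$, whereas nonconvex methods work with $n\gtrsim s\log p$ at higher signal levels. We do not know whether the threshold can be attained under (A4) at that sample size.

## References

[1] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

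[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

[3] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 2009.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Annals of Statistics*, 2023.

[6] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 2018.

[7] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2012.

[8] S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 2010.

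[9] X. Chen, J. He, R. Lawrence, and J. G. Carbonell. Adaptive multi-task sparse learning with an application to fMRI study. In *SIAM International Conference on Data Mining*, 2012.

[10] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

[11] J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 2014.

[12] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 2014.

[13] M. Kolar, J. Lafferty, and L. Wasserman. Union support recovery in multi-task learning. *Journal of Machine Learning Research*, 2011.

[14] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. In *FOCS*, 2021.

[15] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 2017.

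[16] K. Lounici, M. Pontil, A. B. Tsybakov, and S. van de Geer. Taking advantage of sparsity in multi-task learning. In *COLT*, 2009.

[17] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 2011.

[18] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller. Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 1953.

[19] M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 2020.

[20] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

[21] G. Obozinski, M. J. Wainwright, and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Annals of Statistics*, 2011.

[22] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.

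[23] X. Pan, Q. Sun, and W.-X. Zhou. Iteratively reweighted $\ell_1$-penalized robust regression. *Electronic Journal of Statistics*, 2021.

[24] S. Roy, A. Tewari, and Z. Zhu. High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

[25] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 2004.

[26] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[27] H. Zou and H. H. Zhang. On the adaptive elastic-net with a diverging number of parameters. *Annals of Statistics*, 2009.

## 8 Appendix

Below, $c$ and $C$ are positive absolute constants, $\delta$ is small in terms of $\kappa$, and $n$ is large. It suffices to prove the results along subsequences on which $\rho$ converges. We say there are *few tasks* if the limit is positive, in which case $K=O(L)$, and *many tasks* if it is zero. We use the standard Bernstein, Bennett, Chernoff and Gaussian concentration inequalities [4].

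We begin with three preliminary lemmas.

**LEMMA 8.1.** *We have $\Lambda\le t_*\le2\Lambda$ and $t_*\le a_*\le12\Lambda$. There are $\lambda_+\in(0,4\rho]$ and $\lambda_-\in[\kappa\rho/96,53\rho]$ such that $2\lambda_+\le(1+\kappa/16)^{-1}$ and*

$$
\lambda_+(1+\kappa/8)t_*-K\phi(\lambda_+)\ge(1+\kappa/17)L,\qquad F(\lambda_-)\le(1+\kappa/8)a_*.
$$

*Proof.* The equation defining $t_*$ gives $t_*\ge\max(2L,2\sqrt{KL})\ge\Lambda$. The function $\lambda t_*-K\phi(\lambda)$ has maximum $L$, attained at $\lambda_0=t_*/(2K+2t_*)$. Evaluating it at $1/(2+\sqrt{K/L})$ and using $\phi(\lambda)\le\lambda^2/(1-2\lambda)$ gives $t_*\le2\Lambda$. Hence $\lambda_0\le\min(1/2,4\rho)$. Since $\lambda_0t_*\ge L$, the choice $\lambda_+=\lambda_0/(1+\kappa/16)$ has the stated properties.

For $\lambda>0$ we have $\lambda^2/(1+2\lambda)\le\phi(-\lambda)\le\lambda^2$. Thus $F(\rho)\le12\Lambda$ and $F(\lambda)\ge t_*+(2t_*+K)\lambda$. Choose $\lambda'$ with $F(\lambda')\le(1+\kappa/16)a_*\le13\Lambda$. Then $\lambda'\le13\min(1,\Lambda/K)\le52\rho$. Differentiation gives $F'\le2t_*+2K\le6\Lambda/\rho$, so we may take $\lambda_-=\lambda'+\kappa\rho/96$. ∎

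**LEMMA 8.2.** *A trial of Algorithm 2 is accepted with probability $1-o(1)$, uniformly over tasks.*

*Proof.* Note that $B'/B\to1$.

In case (i) we use the matrix Chernoff bound [26]. It states that a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $h$, with total mean $I/B'$, has smallest eigenvalue below $(1-t)/B'$ with probability at most $p\exp(-t^2/(2B'h))$. Apply it to the rows of $X(X^TX)^{-1/2}$ with $t=\kappa/20$. Since $B'hL\to0$, with probability $1-o(1)$ every block Gram matrix dominates $(1-\kappa/20)X^TX/B'$. This gives (3.6) with $\mu=0$.

In case (ii), (A1) gives $z_j^2\le v\|Xz\|_2^2$ for $m$-sparse $z$. We extend this by Maurey's sampling argument, as in [22]. For any $z\ne0$, let $z'$ be the average of $m$ independent vectors, each equal to $\|z\|_1\operatorname{sign}(z_l)\mathbf e_l$ with probability $|z_l|/\|z\|_1$. Then

$$
z_j^2\le\mathbb E(z_j')^2\le v\,\mathbb E\|Xz'\|_2^2\le v\|Xz\|_2^2+vnx^2\|z\|_1^2/m.
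$$

By (B1), $z_j\le\sqrt v\|Xz\|_2+\mu\|z\|_1/3$. The right side is the support function of the compact convex set $\{X^Tu+w:\|u\|_2^2\le v,\ \|w\|_\infty\le\mu/3\}$, which therefore contains $\mathbf e_j$. So $\|u_j\|_2^2\le v$.

The deleted entries of $u_j$ have $l_1$-norm at most $\mu/(3x)$. The truncated vector $u$ thus satisfies $\|X^Tu-\mathbf e_j\|_\infty\le2\mu/3$. Put $\xi=B'x^2v/\mu^2=o(1/L)$, and consider sums over the rows in one block.

- The sum $B'\sum_iu_iX_{il}$ has mean $(X^Tu)_l$, variance at most $\xi\mu^2$, and terms bounded by $3\xi\mu$.
- The sum $B'\sum_iu_i^2/v$ has mean at most one and terms in $[0,9\xi]$.

By Bernstein's inequality, deviations larger than $\mu/3$ and $\kappa/20$, respectively, have probability at most $2e^{-c\kappa^2/\xi}$. A union bound over $j,l,b$ gives (3.6). ∎

From now on we condition on the accepted matrices, which are independent of the noise.

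**LEMMA 8.3.** *Put $f_b=G_b(\theta-\check\theta)/B$. With probability tending to one, $\|f_b\|_\infty\le\tau_R$ for all tasks and all $b\le B$.*

*Proof.* Let $M=10\sqrt{B/\rho}$. Chebyshev's inequality gives $\Pr(|B\zeta_{b,j}|>M)\le\rho/100$. The probability that this happens in at least half of the $R$ pilot blocks, for some task and variable, is at most

$$
Kp\,2^R(\rho/100)^{R/2}\le K\rho^2p\,5^{-R}\to0.
$$

Work outside this event, and let $\Delta=\|\check\theta-\theta\|_\infty$ be the current error. Both vectors are $\bar s$-sparse, so $\|E_b(\theta-\check\theta)\|_\infty\le\Delta/4$. The argument of $\mathcal H$ is then within $M+\Delta/4$ of $\theta$ in the maximum norm.

Applying $\mathcal H$ at most doubles this error, because a coordinate in the support of $\theta$ is discarded only if one outside the support is kept. So the next error is at most $2M+\Delta/2$. The first median also shows that $\|\theta\|_\infty\le\frac43(M+\max_{b>B}\|Z_b\|_\infty)$. After the prescribed number of updates, $\Delta\le5M$. Hence $\|f_b\|_\infty\le63/\sqrt{\rho B}\le\tau_R$, since $B/R\to\infty$. ∎

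We now also condition on pilot blocks for which the conclusion of Lemma 8.3 holds. The $f_b$ become deterministic, and the blocks $b\le B$ keep their distribution and their independence. All bounds below are uniform in the $f_b$. We have $\widetilde Z_b=G_b\theta+B\widetilde\zeta_b$, where $\widetilde\zeta_{b,l}$ is obtained by clipping $\zeta_{b,l}+f_{b,l}$ and then subtracting $f_{b,l}$.

Define $\bar\zeta_{b,l}$ in the same way, but with every residual clipped at $2\tau_1$. These variables are independent across $b$. They satisfy $\bar\zeta_{b,l}=\zeta_{b,l}$ when $|\zeta_{b,l}|\le\tau_1$, and they always lie between $0$ and $\zeta_{b,l}$.

The variables $B\zeta_{b,l}^2$ are uniformly integrable. Indeed, $\sqrt B\zeta_{b,l}$ is a linear combination of the $\epsilon_i/\sigma$ whose coefficient vector has norm at most one. Truncating the errors at a fixed high level and recentering splits it into a part with bounded fourth moment and a part with uniformly small variance. Since $\sqrt B\tau_R\to\infty$,

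$$
\omega:=\max_{k,l}\sum_{b\le B}\mathbb E\big[\zeta_{b,l}^2;\ |\zeta_{b,l}|>\tau_R\big]\to0.\tag{8.10}
$$

For one task, variables $l,l'$ and deterministic vectors $g,g'\in[-1,1]^B$, put

$$
S=\sum_bg_b\widetilde\zeta_{b,l},\qquad W=\Big(\sum_b\widetilde\zeta_{b,l}^2\Big)^{1/2},\qquad D=\sum_{b\ne b'}g_bg'_{b'}\widetilde\zeta_{b,l}\widetilde\zeta_{b',l'}.
$$

Define $S',W'$ from $(l',g')$ in the same way, so that $|D|\le|SS'|+WW'$. Let $\iota=1$ for few tasks and $\iota=0$ for many tasks.

**LEMMA 8.4.** *There is a random variable $J\in\{1,\dots,R,\infty\}$ with $\Pr(J>r)\le10\pi^r$ for $r\le R$, where $\pi=1/e$ for few tasks and $\pi=o(\rho)$ for many tasks. On $\{J<\infty\}$,*

$$
|S|,|S'|\le\iota\sqrt{2J}+11\delta\sqrt{J/\rho},\qquad W,W'\le\iota+11\delta\sqrt{J/\rho}.\tag{8.11}
$$

*On $\{J\le2\}$, $\widetilde\zeta=\bar\zeta$ in coordinates $l$ and $l'$. With probability $1-o(1)$, no residual in these coordinates is changed.*

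*Proof.* Consider the pair $(l,g)$ and omit $l$. Let $H$ be the largest $r\le R$ such that at least $r$ of the $|\zeta_b|$ exceed $\tau_r$, with $H=0$ if there is none. By (8.10), $\sum_b\Pr(|\zeta_b|>\tau_r)\le\omega\rho r/\delta^2$. With $q=e\omega\rho/\delta^2=o(\rho)$, independence gives

$$
\Pr(H\ge r)\le\sum_{i\ge r}\frac{(\omega\rho i/\delta^2)^i}{i!}\le2q^r.
$$

Suppose $H<r\le R$. If the residual of rank $i$ is changed, then the $i$ largest residuals all have $|\zeta_b|>\tau_i$. This forces $i\le H<r$. Consequently, entries with $|\zeta_b|\le\tau_r$ are unchanged. Fewer than $r$ entries remain, and an entry of rank $i$ always has $|\widetilde\zeta_b|\le3\tau_i$. Writing $\zeta_b^{[r]}=\zeta_b\mathbf 1\{|\zeta_b|\le\tau_r\}$, we obtain

$$
\sum_b|\widetilde\zeta_b-\zeta_b^{[r]}|\le3\sum_{i\le r}\tau_i\le6r\tau_r=6\delta\sqrt{r/\rho}.\tag{8.12}
$$

The same argument shows that $\widetilde\zeta=\zeta$ if $H=0$, and $\widetilde\zeta=\bar\zeta$ if $H\le1$.

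The truncated variables satisfy $\sum_b|\mathbb E\zeta_b^{[r]}|\le\omega/\tau_r\le r\tau_r$. Let $S_r=\sum_bg_b(\zeta_b^{[r]}-\mathbb E\zeta_b^{[r]})$ and $W_r^2=\sum_b(\zeta_b^{[r]})^2$. For few tasks, Bernstein's inequality gives

$$
\Pr\big(|S_r|>\sqrt{2r}+r\tau_r\big)\le2e^{-r},\qquad \Pr\big(W_r>1+\sqrt r\,\tau_r\big)\le e^{-r}.
$$

For many tasks, the Bennett and Chernoff inequalities give

$$
\Pr\big(|S_r|>4r\tau_r\big)\le2\Big(\frac{e\rho}{8\delta^2}\Big)^{2r},\qquad \Pr\big(W_r^2>2r\tau_r^2\big)\le\Big(\frac{e\rho}{2\delta^2}\Big)^{2r},
$$

and we take $\pi=\max\{q,(e\rho/(2\delta^2))^2\}$.

By (8.12), with probability at least $1-5\pi^r$ we have both $H<r$ and the bounds (8.11) for $S,W$ with $r$ in place of $J$. Take the least $r\le R$ for which this occurs, or $\infty$ if there is none. Do the same for $(l',g')$, and let $J$ be the larger of the two values. ∎

In both regimes, Lemma 8.4 gives

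$$
K\Pr(J=\infty)=O(Lp^{-4}).\tag{8.13}
$$

Write $S^\circ=S\mathbf 1\{J<\infty\}$ and $D^\circ=D\mathbf 1\{J<\infty\}$. The next lemma is the main estimate. Its second part matches the Gaussian formula (2.4) up to an error that can be summed over any number of tasks.

**LEMMA 8.5.** *(a) There are $c_0,C_0>0$, depending only on $\delta$ and the limit of $\rho$, such that for all real $z$,*

$$
\log\mathbb Ee^{\pm c_0\rho D^\circ}\le C_0\rho^2,\qquad \log\mathbb Ee^{z\sqrt\rho S^\circ}\le C_0(z^2+\rho^2).
$$

*(b) If $l=l'$ and $g=g'=(1,\dots,1)$, then for all real $z$,*

$$
\log\mathbb E\big[e^{\lambda_+D};J<\infty\big]\le\phi(\lambda_+)+C\delta\rho^2,\tag{8.14}
$$

$$
\log\mathbb E\big[e^{-\lambda_-(z^2+2zS+D)};J<\infty\big]\le\phi(-\lambda_-)-\frac{\lambda_-z^2}{1+2\lambda_-}+C\delta(\rho^2+\rho z^2).\tag{8.15}
$$

*Proof for many tasks.* Define $\bar S,\bar D$ with $\bar\zeta$ in place of $\widetilde\zeta$. In each coordinate,

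$$
\sum_b|\mathbb E\bar\zeta_b|\le\omega/\tau_1=o(\sqrt\rho),\qquad \sum_b\mathbb E\bar\zeta_b^2\le1.
$$

Independence across blocks yields

$$
\mathbb E\bar S=o(\sqrt\rho),\quad \mathbb E\bar S^2\le1+o(1),\quad \mathbb E\bar D=o(\rho),\quad \mathbb E\bar D^2\le2+o(1).
$$

For the last bound, centering the $\bar\zeta_b$ changes $\bar D$ by $o(1)$ in mean square. After centering, the term $(b,b')$ is correlated only with itself and with $(b',b)$, and each of these two contributions sums to at most one.

Since $\Pr(J>2)=o(\rho^2)$, the Cauchy–Schwarz inequality gives $\mathbb E[D;J\le2]=o(\rho)$ and $\mathbb E[S;J\le2]=o(\sqrt\rho)$.

Let $|\lambda|\le106\rho$. By (8.11), $|\lambda D^\circ|\le C\delta^2J$. On $\{J\le2\}$ we therefore have $e^{\lambda D}\le1+\lambda D+(1+C\delta^2)\lambda^2\bar D^2/2$. The event $\{J>2\}$ contributes at most

$$
\sum_{r\ge3}10\pi^{r-1}e^{C\delta^2r}+10\pi^R=o(\rho^2)
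$$

to $\mathbb Ee^{\lambda D^\circ}$. Hence

$$
\log\mathbb Ee^{\lambda D^\circ}\le(1+C\delta^2)\lambda^2+o(\rho^2).\tag{8.16}
$$

Similarly, $\sqrt\rho|S^\circ|\le11\delta\sqrt J$. So $\sqrt\rho S^\circ$ has mean $o(\rho)$ and sub-Gaussian norm at most $C\delta$, which gives

$$
\log\mathbb Ee^{z\sqrt\rho S^\circ}\le C\delta^2z^2+o(\rho)|z|.\tag{8.17}
$$

These bounds prove (a). They also prove (8.14), because $\phi(\lambda)=\lambda^2+o(\rho^2)$ in this range.

For (8.15), use Hölder's inequality with exponents $1/(1-\delta)$ and $1/\delta$, followed by (8.16) and (8.17):

$$
\log\mathbb Ee^{-\lambda_-(D^\circ+2zS^\circ)}\le(1+C\delta)\lambda_-^2+C\delta\rho z^2+o(\rho^2)+o(\rho^{3/2})|z|.
$$

Now use $\rho^{3/2}|z|\le\rho^2+\rho z^2$ and $-\lambda_-z^2\le-\lambda_-z^2/(1+2\lambda_-)$.

*Proof for few tasks.* By Lemma 8.4, $S^\circ$ is uniformly sub-Gaussian and $D^\circ$ is uniformly sub-exponential. This proves (a), since $\rho$ is bounded below.

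In (b) we have $D=S^2-W^2$. To prove the bounds uniformly, it suffices to prove them along an arbitrary sequence of tasks, coordinates, pilots and values of $z$. Passing to a subsequence, assume that $\lambda_\pm$ converge, that $\sum_b\mathbb E\zeta_b^2\to\bar\sigma^2\le1$, and that $z$ converges or $|z|\to\infty$.

No residual is changed with probability tending to one. By uniform integrability, Lindeberg's theorem and the weak law give $S\to_dN(0,\bar\sigma^2)$ and $W^2\to_P\bar\sigma^2$. On $\{J<\infty\}$, (8.11) and Lemma 8.1 give

$$
\lambda_+D\le\big(\sqrt{2\lambda_+}+22\delta\big)^2J\le(1-c\kappa)J,\qquad \lambda_-W^2\le C+C\delta^2J.
$$

Since $z^2+2zS+D=(z+S)^2-W^2$, both integrands in (b) are uniformly integrable. The left side of (8.14) is therefore $\phi(\lambda_+\bar\sigma^2)+o(1)$. If $z$ converges, the left side of (8.15) is

$$
\phi(-\lambda_-\bar\sigma^2)-\frac{\lambda_-z^2}{1+2\lambda_-\bar\sigma^2}+o(1).
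$$

Both expressions increase with $\bar\sigma^2$, and $o(1)\le\delta\rho^2$ eventually. This proves the bounds in these cases.

Finally let $|z|\to\infty$, and put $\psi=(1+8\delta/\sqrt\rho)^2/(1-\delta)$. Then $\lambda_-\psi\le\lambda_-+C\delta$, and (8.11) gives $S^2/(2\psi)\le(1-\delta)J$. Minimizing over $S$ shows that

$$
\lambda_-(z+S)^2+\frac{S^2}{2\psi}\ge\frac{\lambda_-z^2}{1+2\lambda_-\psi}.
$$

The left side of (8.15) is thus at most

$$
-\frac{\lambda_-z^2}{1+2\lambda_-}+C\delta\rho z^2+\log\mathbb E\big[e^{C+(1-\delta+C\delta^2)J};J<\infty\big].
$$

For small $\delta$ the last term is bounded in $n$, so it is eventually below $\delta\rho z^2$. ∎

The proof of selection consistency has two parts. We first show that certain ideal scores separate $\mathcal A$ from its complement, and then that the scores (3.8) are uniformly close to them. Let $S_j^{(k)},D_j^{(k)}$ be the variables of Lemma 8.5(b) for task $k$ and $l=j$, and put

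$$
Y_j=\|\boldsymbol\theta_j\|_2^2+2\sum_k\theta_j^{(k)}S_j^{(k)}+\sum_kD_j^{(k)}.
$$

**PROPOSITION 8.1.** *Let $c_1=\kappa/1300$. With probability tending to one,*

$$
Y_j\le(1+\kappa/8)t_*\ \text{ for all }j\notin\mathcal A,\qquad Y_j\ge(1+\kappa/4)t_*+c_1\|\boldsymbol\theta_j\|_2^2\ \text{ for all }j\in\mathcal A.
$$

*Proof.* By (8.13), all $Kp$ variables $J$ involved are finite with probability tending to one. For each $j$, it remains to bound the probability of failure jointly with the event that its $K$ variables $J$ are finite.

For $j\notin\mathcal A$, independence of the tasks, (8.14) and Lemma 8.1 bound this probability by $\exp\{-(1+\kappa/17)L+C\delta L\}=o(1/p)$.

For $j\in\mathcal A$, put $a=\|\boldsymbol\theta_j\|_2^2$ and $\lambda=\lambda_-$. By (5.9), $a\ge(1+3\kappa/4)a_*$. In particular $\rho a\ge L\ge K\rho^2$. Lemma 8.1 gives

$$
\log s+\lambda(1+\kappa/4)t_*+K\phi(-\lambda)\le(1+\kappa/4)\frac{\lambda F(\lambda)}{1+2\lambda}\le(1-\kappa/6)\frac{\lambda a}{1+2\lambda}.
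$$

By (8.15) and Markov's inequality, the failure probability is at most

$$
\frac1s\exp\Big\{-\frac\kappa6\,\frac{\lambda a}{1+2\lambda}+c_1\lambda a+C\delta\rho a\Big\}\le\frac1s\exp\{-(c\kappa^2-C\delta)\rho a\}=o(1/s).
$$

A union bound finishes the proof. ∎

**PROPOSITION 8.2.** *Let $M_T=\max_{l\in\mathcal A\setminus T}\|\boldsymbol\theta_l\|_2$, with $M_{\mathcal A}=0$. There is $\xi_n\to0$ such that, with probability tending to one,*

$$
|Q_{j|T}-Y_j|\le\xi_n(M_T^2+\Lambda)\qquad\text{for all }T\subseteq\mathcal A\text{ and }j\notin T.
$$

*Proof.* We first record a consequence of Lemma 8.5(a). Let $\Gamma$ be either

$$
\Lambda^{-1}\Big|\sum_kD^{(k)}\Big|\qquad\text{or}\qquad\Lambda^{-1/2}\Big|\sum_k\alpha_kS^{(k)}\Big|,\tag{8.18}
$$

where $\alpha$ is a deterministic unit vector and $g,g'$ may vary with the task. Define $\Gamma^\circ$ using $D^\circ,S^\circ$. Since $\rho\Lambda=L$ and $K\rho^2\le L$, the lemma gives $\mathbb Ee^{\min(c_0,1)L\Gamma^\circ}\le2e^{2C_0L}$. In the second case this follows by taking $z=\pm\sqrt L\,\alpha_k$.

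Each $|\widetilde\zeta_{b,l}|$ is at most $3/\sqrt\rho$, so (8.13) gives $\mathbb E|\Gamma-\Gamma^\circ|=O(B^2Lp^{-4})$. Hence there is a constant $C_1$ such that

$$
\mathbb E(\Gamma-C_1)_+\le p^{-3}.\tag{8.19}
$$

We avoid a union bound over $T$ by expanding $V_b$ in terms that do not depend on $T$. Fix $j$. A *path* is a sequence $P=(l_1,\dots,l_t)\in\mathcal A^t$ with $t\ge1$. Give it weight $\mu^t$, and put

$$
E_{b,P}=(-1)^t(E_b)_{jl_1}(E_b)_{l_1l_2}\cdots(E_b)_{l_{t-1}l_t},\qquad\text{so that }|E_{b,P}|\le\mu^t.
$$

The total weight of all paths is at most $\sum_{t\ge1}(s\mu)^t=o(1)$. In $V_b$ the contribution of $\theta_T$ cancels exactly. The Neumann series for $((G_b)_{TT})^{-1}$ gives

$$
V_b=\theta_j+B\widetilde\zeta_{b,j}+\sum_{P:\ l_1,\dots,l_t\in T}E_{b,P}\,B\widetilde\zeta_{b,l_t}-\sum_{\substack{P:\ l_1,\dots,l_{t-1}\in T\\ l_t\in\mathcal A\setminus T}}E_{b,P}\,\theta_{l_t}.\tag{8.20}
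$$

Give the first two terms weight one, and insert (8.20) into the bilinear form (3.8). The first two terms alone produce $Y_j+(B-1)^{-1}\sum_kD_j^{(k)}$. Every other pair of terms contributes, in absolute value, at most the product of its two weights times one of the following:

- $M_T^2$ for two signal terms, by the Cauchy–Schwarz inequality over tasks;
- $M_T\sqrt\Lambda\,\Gamma$ for a signal term in $\boldsymbol\theta_l\ne\mathbf 0$ and a noise term, with $\alpha=\boldsymbol\theta_l/\|\boldsymbol\theta_l\|_2$;
- $2\Lambda\Gamma$ for two noise terms.

In the second case, the normalized signal coefficients are averaged over $B-1$ blocks, which leaves a coefficient vector in $[-1,1]^B$. Each $\Gamma$ has the form (8.18) and depends on the pair of terms but not on $T$.

Now list all these other pairs that can occur for some $T$. Add the term $\sum_kD_j^{(k)}$ with weight $1/(B-1)$. Call the resulting weights $w_i$, and set $\Gamma_i=0$ for pairs of signal terms. Then $w=\sum_iw_i=o(1)$, and for every $T$,

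$$
|Q_{j|T}-Y_j|\le(M_T^2+\Lambda)\sum_iw_i(1+2\Gamma_i).
$$

By (8.19) and Markov's inequality, $\sum_iw_i\Gamma_i\le(C_1+1)w$ with probability at least $1-p^{-3}$. A union bound over $j$ completes the proof. ∎

*Proof of Theorem 5.1.* Work on the events of the two propositions. Suppose the current set in Step 3 is $T\subsetneq\mathcal A$. Then $|T|<\bar s$ and $M_T^2\ge\Lambda$. A variable attaining $M_T$ has score at least

$$
(1+\kappa/4)t_*+(c_1-2\xi_n)M_T^2,
$$

while every irrelevant variable has score at most $(1+\kappa/8)t_*+2\xi_nM_T^2$. So the algorithm continues and adds a relevant variable. Once $T=\mathcal A$, all scores are at most $(1+\kappa/8)t_*+\xi_n\Lambda$, and it stops. This proves part 1.

On $\{\widehat{\mathcal A}=\mathcal A\}$ every finite weight is at most one. The optimality condition for (2.3) then reads

$$
(\Sigma_{\mathcal A}+\lambda_2\mathbf I)(\widehat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta^*_{\mathcal A})=\mathbf X_{\mathcal A}^T\boldsymbol\epsilon-\lambda_2\boldsymbol\beta_{\mathcal A}^*-\tfrac12\lambda_1\mathbf u,\qquad\|\mathbf u\|_2\le\sqrt s.
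$$

Multiplying by $\Sigma_{\mathcal A}^{-1/2}$ and using (B2) gives the first claim of part 2.

The vector $\mathbf X_{\mathcal A}\Sigma_{\mathcal A}^{-1/2}\boldsymbol\alpha$ has unit norm, and its squared entries are bounded by the leverages of $\mathbf X_{\mathcal A}$. In case (i) these are at most $h$. In case (ii), the bound $v\ge1/(nx^2)$ shows that $m\ge s$ eventually, so (A1) bounds them by $s^2x^2v$. Both bounds tend to zero, and (A4) with Lindeberg's theorem gives the normal limit. ∎

*Proof of Theorem 5.2.* Rescale so that $\sigma=1$ and the columns have unit norm. Put $a=(1-\kappa)a_*$ and $t=(1-\kappa)t_*$. Consider the prior under which $|\mathcal A|$ is $s-1$ or $s$ with equal probability, $\mathcal A$ is uniform given its size, and the nonzero groups are independent and uniform on the sphere of radius $\sqrt a$. Let

$$
z_j=\Big(\big\langle X_j^{(k)},\,y^{(k)}-\textstyle\sum_{l\ne j}X_l^{(k)}\beta_l^{(k)}\big\rangle\Big)_{k\le K}.
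$$

Given $\boldsymbol\beta$, the vector $z_j$ has law $N(\boldsymbol\beta_j,I_K)$.

*Step 1: one variable.* Let $f$ be the $\chi_K^2$ density. It decreases on $[K,\infty)$ and satisfies $f(K)\ge c/\sqrt K$ and $f(K+t_*)/f(K)=p^{-1}/(1+t_*/K)$. Integrating over $[K+t_*-\sqrt K,K+t_*]$ gives

$$
\Pr\big(\|z_j\|_2^2\ge K+t_*-\sqrt K\big)\ge p^{-1-o(1)},\qquad j\notin\mathcal A.\tag{8.21}
$$

For $j\in\mathcal A$, tilt the law of $Y=\|z_j\|_2^2-K$ by $e^{-\lambda Y}$. By (2.4), the tilted mean is $a/(1+2\lambda)^2-2K\lambda/(1+2\lambda)$. Since $a\ge t$, some $\lambda\ge0$ makes it equal to $t$. This $\lambda$ satisfies $(1+2\lambda)^2\le a/t\le12$ and $2K\lambda\le a$, so $\lambda=O(\rho)$.

The tilted variance is at most $d_0^2=2K+4a$, where $d_0=o(\Lambda)$ and $\lambda d_0=o(L)$. Chebyshev's inequality under the tilted law gives

$$
\Pr(Y\le t+2d_0)\ge\frac34\exp\Big\{K\phi(-\lambda)+\lambda t-\frac{\lambda a}{1+2\lambda}-2\lambda d_0\Big\}\ge s^{-1}p^{-o(1)}.\tag{8.22}
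$$

The last step uses $\lambda a/(1+2\lambda)\le\log s+\lambda t+K\phi(-\lambda)$, which follows from (2.5).

*Step 2: extremes.* Condition on $\boldsymbol\beta$. For $j\ne l$, the coordinate pairs of $(z_j,z_l)$ are independent across tasks, with correlations at most $r_n=o(1)$ in absolute value. Gaussian hypercontractivity [20] states that events of probability $P$, determined by $z_j$ and $z_l$ respectively, then have joint probability at most $P^{2/(1+r_n)}$. For the events in (8.21) or (8.22), this is $P^2p^{o(1)}$.

By the second moment inequality, with probability at least $p^{-o(1)}$ the event in (8.21) occurs for some $j\notin\mathcal A$. If $|\mathcal A|=s$, the same holds for the event in (8.22) and some $j\in\mathcal A$.

Maxima and minima of the $\|z_j\|_2$ are 1-Lipschitz in $\boldsymbol\epsilon$. By Gaussian concentration, relaxing the bounds on these norms by $o(\sqrt L)$ raises both probabilities to $1-o(1)$. The bounds on the squared norms change by $o(\sqrt{L(K+\Lambda)})=o(\Lambda)$. Thus, with probability tending to one,

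$$
\max_{j\notin\mathcal A}\|z_j\|_2^2\ge K+t_*-o(\Lambda),\qquad \min_{j\in\mathcal A}\|z_j\|_2^2\le K+t+o(\Lambda)\ \text{ if }|\mathcal A|=s.\tag{8.23}
$$

*Step 3: a move that preserves the posterior.* Fix $\mathbf y$ and all groups other than $j$, and suppose exactly $s-1$ of those groups are nonzero. The posterior odds that $\boldsymbol\beta_j\ne\mathbf 0$ are

$$
O_j=\frac{s}{p-s+1}\,e^{-a/2}\,\mathbb E_ue^{\langle u,z_j\rangle},
$$

where $u$ is uniform on the sphere of radius $\sqrt a$. This is increasing in $\|z_j\|_2$. So there is a deterministic $r_0$ such that $O_j\ge1$ exactly when $\|z_j\|_2^2\ge r_0$.

Starting from the true $\boldsymbol\beta$, visit $j=1,\dots,p$ once each and make the following Metropolis move [18].

- If the number of other nonzero groups is not $s-1$, do nothing.
- Otherwise, if group $j$ is nonzero, set it to zero with probability $\min(1,1/O_j)$.
- Otherwise, with probability $\min(1,O_j)$, draw group $j$ from its conditional posterior given that it is nonzero.

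Each move is reversible for the posterior. The final state $\boldsymbol\beta'$, with support $\mathcal A'$, therefore has the same joint law with $\mathbf y$ as $\boldsymbol\beta$. For any selector it follows that

$$
\Pr(\mathcal A'\ne\mathcal A)\le\Pr(\widehat{\mathcal A}\ne\mathcal A)+\Pr(\widehat{\mathcal A}\ne\mathcal A')=2\Pr(\widehat{\mathcal A}\ne\mathcal A).
$$

The state equals $\boldsymbol\beta$ until the first accepted move, and that move is never undone. Hence $\mathcal A'\ne\mathcal A$ on each of the events

$$
\Big\{|\mathcal A|=s-1,\ \max_{j\notin\mathcal A}\|z_j\|_2^2\ge r_0\Big\},\qquad\Big\{|\mathcal A|=s,\ \min_{j\in\mathcal A}\|z_j\|_2^2<r_0\Big\}.
$$

Since $t_*-t\ge\kappa\Lambda$, (8.23) shows that one of these events has probability $1/2-o(1)$, whatever the value of $r_0$. The Bayes error is therefore at least $1/4-o(1)$, and so is the worst-case error. ∎
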